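# Spillover Effects in Cluster Randomized Trials with Noncompliance Can Have Tighter Confidence Limits Than Their Sharp Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a cluster randomized trial (CRT) with noncompliance and spillovers, the total effect among compliers and the spillover effect among never-takers are only partially identified. Kang and Keele (2018) bounded these finite-population effects and proposed a randomization-based confidence set. We determine how tight one-sided confidence limits can be in their setting: one-sided noncompliance, binary outcomes, non-negative effects, and $J\to\infty$ clusters of bounded size. For almost every distribution of the observed data, the locally minimax median distance from a valid limit to the sharp bound is asymptotically $z_{1-\alpha}\sigma_*/\sqrt J$. Here $\sigma_*$ is the largest randomization standard deviation among the compatible populations that attain the bound. A limit that must cover the bound itself requires the largest standard deviation among all compatible populations, which can be greater by any factor. For every distribution, we also show that the best rate at which a limit can approach an effect that attains its bound is $J^{-1/2}$, $J^{-3/4}$, or at least as fast as $J^{-1}$. One population of three-person households exhibits all three rates as the treated fraction passes through one half. The lower bounds apply to every uniformly valid procedure, and limits with finite-sample coverage attain them.

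## 1. Introduction

When a treatment is offered to whole schools or villages, some people decline it and may still benefit from neighbors who accept it. Kang and Keele (2018) showed that the Wald estimand of such a CRT combines a total effect among compliers with a spillover effect among never-takers, and that neither component has an unbiased estimator. Assuming that treatment does no harm, they bounded both effects and inverted a test for the Wald estimand to obtain a confidence set. They noted that this set may be conservative. We ask how much tighter any valid confidence statement can be when, as in their work, the population is fixed and only the assignment is random.

Two literatures bear on this question. The first treats partial identification under random sampling (Imbens and Manski, 2004; Stoye, 2009), including inference through the dual of a transport problem (Ji, Lei and Spector, 2023). There, a uniformly valid lower confidence limit for a parameter automatically covers its sharp lower bound. The second treats point-identified effects in finite populations. The randomization variance then depends on the unknown pairing of potential outcomes (Neyman, 1923), and the sharpest methods use the least favorable pairing (Robins, 1988; Aronow, Green and Lee, 2014; Imbens and Menzel, 2021). Between the two, Caughey et al. (2023) give exact limits for quantiles of individual effects, while Copas (1973), Ding and Miratrix (2019), and Chen, Roth and Spiess (2025) study what one randomization reveals about the pairing. For CRTs with noncompliance, Park and Kang (2023) tighten the bounds using covariates, and Bhandari, Li and Daniels (2026) give a Bayesian analysis under further identifying assumptions. To our knowledge, none of this work determines the best possible confidence limit for a partially identified finite-population effect.

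We do so for binary outcomes and bounded cluster sizes, and find that covering the effect and covering its bound are different problems. First, for almost every distribution of the observed data, we give the exact local minimax constant for each problem. Second, for every distribution, we classify the rate at which a limit can approach an effect that attains its bound. Third, we construct limits with finite-sample coverage that match these lower bounds. Finally, we give an example in which the Wald bound is sharp and yet the total effect has a confidence limit that converges faster than any confidence limit for the Wald estimand. We also show that the confidence set of Kang and Keele, computed with the variance estimator they suggest, can undercover badly.

## 2. Preliminaries: Notation and Assumptions

A useful picture is the school deworming trial of Miguel and Kremer (2004), with the outcome coded as 1 for a child who is free of infection.

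### 2.1 Notation

Cluster $j=1,\dots,J$ has $n_j\le B$ members, where $B$ is fixed. We observe its assignment $Z_j$ and each member's treatment receipt $D_{ji}$ and outcome $Y_{ji}$, all binary. The population $\mathcal F$ is the fixed list of potential receipts and outcomes, and $P_{\mathcal F}$ is its randomization distribution.

We write $\pi(f)$ for the mean of a function $f$ under a law $\pi$, and $|\cdot|$ for the maximum norm. The standard normal distribution function is $\Phi$, and $z_\beta=\Phi^{-1}(\beta)$. Quantiles, including medians, are lower quantiles. Throughout, $0<\alpha<1/2$.

### 2.2 Assumptions

We keep the labels of Kang and Keele (2018).

- **(A1)** A simple random sample of $m=\lfloor pJ\rfloor\ge1$ clusters is treated, for a fixed $p\in(0,1)$. Put $q=1-p$, $p_J=m/J$ and $q_J=1-p_J$.
- **(A3), (A5)** A member's outcome $Y_{ji}^{(d,r)}$ depends only on that member's receipt $d$ and the number $r$ of other members of the cluster who receive treatment.
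- **(A4.1)** Nobody in a control cluster receives treatment. Those who receive it when their cluster is treated are compliers, and the rest are never-takers.
- **(A6)** $Y_{ji}^{(d,r)}\ge Y_{ji}^{(0,r')}$ whenever $r\ge r'$.

We include $r=r'$ in (A6), since the bounds need this case in clusters with one complier. In place of (A2), we require the subgroup under study to be nonempty.

### 2.3 Cluster Types and Records

Consider a cluster with $n$ members, $k$ of them compliers. Let $a_1$ and $b_1$ count the compliers and never-takers with outcome 1 when the cluster is treated. Let $a_0$ and $b_0$ be the same counts under control, and put $s_1=a_1+b_1$ and $s_0=a_0+b_0$. The cluster's *type* is $\omega=(n,k,a_1,b_1,a_0,b_0)$. The assumptions allow exactly the types with
$$
0\le a_0\le a_1\le k,\qquad 0\le b_0\le b_1\le n-k,\qquad b_0=b_1\ \text{ if } k=0 .
$$
To realize such a type, give each member a control outcome at $(d,r)=(0,0)$ and a weakly larger treated outcome at every other $(d,r)$. Let $\mathcal T$ be this finite set of types, and let $\pi_{\mathcal F}$ be the empirical law of the $J$ types in the population.

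A treated cluster reveals its *treated record* $(n,k,a_1,b_1)$. A control cluster reveals only its *control record* $(n,s_0)$. A law $\pi$ on $\mathcal T$ therefore induces an *observable law* $\mu(\pi)=(\mu_1,\mu_0)$, consisting of the two laws of the records. The observable laws form a polytope $\mathcal M$, and we write $\mu_{\mathcal F}=\mu(\pi_{\mathcal F})$.

A *pair* $f=(f_1,f_0)$ consists of a function of the treated record and a function of the control record. We also regard both as functions on $\mathcal T$, and set $\langle f,\mu\rangle=\mu_1(f_1)+\mu_0(f_0)$.

### 2.4 Review: Bounds and Confidence Sets for Network Effects

The total effect among compliers and the spillover effect among never-takers are
$$
\mathrm{TE}=\frac{\pi_{\mathcal F}(a_1-a_0)}{\pi_{\mathcal F}(k)},\qquad
\mathrm{PE}=\frac{\pi_{\mathcal F}(b_1-b_0)}{\pi_{\mathcal F}(n-k)} .
$$
Let $N^{\rm CO}$ and $N^{\rm NT}$ be the sizes of the two subgroups. Kang and Keele show that the Wald estimand is $\tau=\mathrm{TE}+(N^{\rm NT}/N^{\rm CO})\mathrm{PE}$. Their bounds, such as $\mathrm{TE}\le\tau$, follow because both effects lie in $[0,1]$.

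To test $(\mathrm{PE},\mathrm{TE})=(x_0,y_0)$, they form $\hat\tau_0=y_0+x_0\hat N^{\rm NT}/\hat N^{\rm CO}$ and compare the arm means of the cluster totals $\sum_i(Y_{ji}-\hat\tau_0D_{ji})$. Their Theorem 4 standardizes this difference by its exact variance. For use in practice they suggest the two-sample variance estimator, which ignores the randomness of $\hat\tau_0$. The omission matters.

**Proposition 1.** *For every $\eta>0$, there is a sequence of populations satisfying the assumptions, with clusters of size four and $p=1/2$, along which the confidence set that uses this variance estimator has limiting coverage below $\eta$.*

## 3. Lower Bounds

### 3.1 Target Estimands and Two Notions of Coverage

We treat lower limits only, since an upper limit for an effect is the negative of a lower limit for its negative. Let
$$
\theta(\pi)=\pi(e)/\pi(h),
$$
where $(e,h)$ is $(\pm(a_1-a_0),\,k)$ or $(\pm(b_1-b_0),\,n-k)$. In each case $h$ is a function of the treated record. Let $\Pi(\mu)=\{\pi:\mu(\pi)=\mu\}$. For $\mu_1(h)>0$, the sharp bound based on the records is
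$$
L(\mu)=\frac{G(\mu)}{\mu_1(h)},\qquad G(\mu)=\min_{\pi\in\Pi(\mu)}\pi(e).
$$
Write $\theta(\mathcal F)=\theta(\pi_{\mathcal F})$ and $L(\mathcal F)=L(\mu_{\mathcal F})$. The bounds of Kang and Keele depend only on $\mu_{\mathcal F}$, so $L(\mathcal F)$ is at least as tight.

A confidence limit $\ell_J$ may depend on all of $(\mathbf Y,\mathbf D,\mathbf Z)$ and on auxiliary randomness. It is *valid for the effect* if
$$
\liminf_{J\to\infty}\ \inf_{\mathcal F}\ P_{\mathcal F}\{\ell_J\le\theta(\mathcal F)\}\ge1-\alpha .
$$
It is *valid for the bound* if the same holds with $L(\mathcal F)$ in place of $\theta(\mathcal F)$. The second property implies the first. Projecting a uniformly valid confidence set for $(\mathrm{PE},\mathrm{TE})$ gives a limit that is valid for the effect, so our lower bounds apply to such sets as well.

Under random sampling, with $\theta(\pi)$ as the target, the two notions coincide because all laws in $\Pi(\mu)$ generate the same distribution of data. Two finite populations with the same $\mu_{\mathcal F}$, however, can have different randomization variances.

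### 3.2 Only Populations That Attain the Bound Determine the Standard Error

Fix $\mu\in\mathcal M$ with $\bar h=\mu_1(h)>0$, and put
$$
\theta_0=L(\mu),\qquad c=(e-\theta_0h)/\bar h .
$$
Thus $c$ is a cluster's centered contribution to the effect. Let $\Pi_*(\mu)$ be the set of laws in $\Pi(\mu)$ that attain the bound, that is, those with $\pi(c)=0$. Let $S\subseteq\mathcal T$ be the union of their supports. By linear programming duality, there is a pair $g$ with $g_1+g_0=c$ on $S$.

Form a bipartite graph whose vertices are the records with positive mass under $\mu$. Each type in $S$ is an edge joining its two records. We call $\mu$ *regular* if any two vertices with the same cluster size are connected.

**Proposition 2.** *Every $\mu\in\mathcal M$ outside a finite union of lower-dimensional polytopes is regular.*

For a pair $f$, obtain $f^\circ$ by subtracting from each component its conditional mean given the cluster size under $\mu$, and setting it to zero on records of mass zero. If $\mu$ is regular, then $g^\circ$ does not depend on the choice of $g$. Define
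$$
W=qg_1^\circ-pg_0^\circ,\qquad \sigma^2(\pi)=\frac{\pi(W^2)}{pq},
$$
$$
\sigma_*=\max_{\pi\in\Pi_*(\mu)}\sigma(\pi),\qquad \bar\sigma=\max_{\pi\in\Pi(\mu)}\sigma(\pi).
$$
Lemma 1 in the Appendix shows that $\sigma(\pi)/\sqrt J$ is the asymptotic standard deviation of the estimated bound in a population with type frequencies $\pi$. Both $\sigma_*^2$ and $\bar\sigma^2$ are values of linear programs determined by $\mu$.

**Theorem 1.** *Suppose the assumptions of Section 2 hold, $\mu$ is regular, and $\delta>0$. If $\ell_J$ is valid for the effect, then*
$$
\liminf_{J\to\infty}\ \sup_{\mathcal F:\,|\mu_{\mathcal F}-\mu|\le\delta}\ \sqrt J\ \operatorname{med}_{\mathcal F}\{L(\mathcal F)-\ell_J\}\ \ge\ z_{1-\alpha}\,\sigma_* .
$$
*If $\ell_J$ is valid for the bound, the same holds with $\bar\sigma$ in place of $\sigma_*$.*

Theorem 3 shows that both constants are attained as $\delta\downarrow0$. The constant $\bar\sigma$ is the counterpart of the sharp variance bound of Aronow, Green and Lee (2014). The effect needs less protection. If a population's effect exceeds its bound by a fixed amount, that slack absorbs any error of order $J^{-1/2}$, and the population's variance is irrelevant to coverage.

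For instance, suppose $\mu$ is regular and could have arisen with no spillover among never-takers. Then $\tau$ is the sharp upper bound on TE, and
$$
\sigma^2(\pi)=\frac{E_\pi\operatorname{Var}_\pi\{q(s_1-\tau k)+ps_0\mid n\}}{pq\,\pi(k)^2}. \tag{1}
$$
This is the usual randomization variance of the Wald estimator, adjusted for cluster size. An upper limit for TE needs the maximum of (1) only over populations without such spillover, even though spillover may be present.

### 3.3 Three Rates of Convergence Are Possible

We now drop regularity. A procedure can be tailored to any single population, so we assess performance on populations drawn at random. Under $P_\pi$, the $J$ types are independent with law $\pi$, and the members of each cluster are numbered in random order. The target is still $\theta(\mathcal F)$, and validity is still required over fixed populations.

Under $P_\pi$ the distribution of the data depends only on $\mu(\pi)$. Hence, for every $\eta>0$, a valid limit is below $L(\mu)+\eta$ with limiting probability at least $1-\alpha$. It can approach the effect only if $\pi\in\Pi_*(\mu)$.

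Call $\mu$ *imputable* if there is a pair $(c_1,c_0)$ with $c=c_1=c_0$ on $S$. In other words, when the bound is attained, either record of a cluster reveals its contribution to the effect. Let $\mathcal T_\mu$ be the set of types whose two records both have positive mass under $\mu$, and put
$$
\Gamma=c-pc_1-qc_0 .
$$
This is a cluster's true contribution minus its expected imputed contribution. There are three cases.

1. If $\mu$ is not imputable, or $\Gamma<0$ somewhere on $\mathcal T_\mu$, set $r_J=J^{-1/2}$.
2. If $\mu$ is imputable, $\Gamma\ge0$ on $\mathcal T_\mu$, and some type in $\mathcal T_\mu$ has $\Gamma=0$ and $c_1\ne c_0$, set $r_J=J^{-3/4}$.
3. Otherwise, set $r_J=J^{-1}$.

**Theorem 2.** *Suppose the assumptions of Section 2 hold, $\mu_1(h)>0$, and $\pi\in\Pi_*(\mu)$. In cases 1 and 2, every $\ell_J$ that is valid for the effect satisfies*
$$
\lim_{\eta\downarrow0}\ \liminf_{J\to\infty}\ P_\pi\{\theta(\mathcal F)-\ell_J\ge\eta r_J\}\ \ge\ \tfrac12-\alpha .
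$$

The exponent $3/4$ has a simple source. About $\sqrt J$ clusters of a type in $\mathcal T_\mu$ can be present without being detected. In case 2 their imputation errors have mean zero, so they sum to about $J^{1/4}$ and move the average by $J^{-3/4}$. In case 3, types whose two imputations disagree have errors that drift in the conservative direction, and a margin of order $J^{-1}$ suffices.

## 4. Estimation and Inference

### 4.1 Estimation

Let $\hat\mu=(\hat\mu_1,\hat\mu_0)$ be the observed record frequencies in the two arms. Let $w_n$ be the fraction of all $J$ clusters that have size $n$. We post-stratify by setting
$$
\tilde\mu_1=\sum_nw_n\,\hat\mu_1(\cdot\mid n),\qquad \tilde\mu_0=\sum_nw_n\,\hat\mu_0(\cdot\mid n).
$$
If an arm has no cluster of size $n$, any fixed law on records of that size is used.

By duality, there is a finite set $\Lambda$ of pairs satisfying $f_1+f_0\le e$ on $\mathcal T$ such that $G(\mu)=\max_{f\in\Lambda}\langle f,\mu\rangle$ on $\mathcal M$. We estimate the bound by
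$$
\hat L=\frac{\max_{f\in\Lambda}\langle f,\tilde\mu\rangle}{\tilde\mu_1(h)},
$$
with $\hat L=0$ if the denominator vanishes. This is defined even when $\tilde\mu\notin\mathcal M$.

### 4.2 Confidence Limits That Attain the Lower Bounds

We invert tests over tables of potential outcomes, as Rigdon and Hudgens (2015) do for a binary outcome, with a preliminary screen in the manner of Berger and Boos (1994). A *candidate* is the type law $\pi$ of a population of $J$ clusters with $\pi(h)>0$. It determines the randomization distribution of $(\hat\mu,\hat L)$. In particular, $\langle f,\hat\mu\rangle$ has mean $\langle f,\mu(\pi)\rangle$ and variance
$$
V_\pi(f)=\frac{\operatorname{Var}_\pi(q_Jf_1-p_Jf_0)}{(J-1)p_Jq_J}. \tag{2}
$$

Choose $\gamma\in(0,\alpha)$, and let $K$ be the total number of possible records. Accept a candidate $\pi$ if both of the following hold.

- **(C1)** $\langle f,\hat\mu-\mu(\pi)\rangle^2\le(K/\gamma)V_\pi(f)$ for every pair $f$.
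- **(C2)** $\hat L\le Q_J(\pi)$, where $Q_J(\pi)$ is the $1-\alpha+\gamma$ quantile of the randomization distribution of $\hat L$ under the candidate.

Let $\hat\ell$ and $\hat\ell^{\rm bd}$ be the minima of $\theta(\pi)$ and $L(\mu(\pi))$, respectively, over the accepted candidates. If none is accepted, the model is rejected and both minima are $+\infty$.

**Theorem 3.** *Suppose the assumptions of Section 2 hold, and let $\mu\in\mathcal M$ have $\mu_1(h)>0$.*

*(a) For every $J$ and $\mathcal F$, each of the events $\hat\ell\le\theta(\mathcal F)$ and $\hat\ell^{\rm bd}\le L(\mathcal F)$ has probability at least $1-\alpha$.*

*(b) If $\mu$ is regular and $\mu_{\mathcal F_J}\to\mu$, then*
$$
\limsup_{J\to\infty}\sqrt J\ \operatorname{med}_{\mathcal F_J}\{L(\mathcal F_J)-\hat\ell\}\le z_{1-\alpha+\gamma}\,\sigma_* .
$$
*The same holds for $\hat\ell^{\rm bd}$ with $\bar\sigma$. If $\gamma=\alpha J^{-1/2}$, both statements hold with $z_{1-\alpha}$.*

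*(c) If $\gamma$ is fixed and $\pi\in\Pi_*(\mu)$, then $\{\theta(\mathcal F)-\hat\ell\}_+=O_P(r_J)$ under $P_\pi$ in all three cases, whether or not $\mu$ is regular.*

With a small fixed $\gamma$, one procedure thus attains all three rates and comes arbitrarily close to the optimal constant, without knowing $\mu$.

Enumerating candidates is expensive unless clusters are very small. Parts (a) and (c) remain true if we drop (C2) and minimize over all laws with $\pi(h)>0$ that satisfy (C1). That set is convex, because $\sqrt{V_\pi(f)}$ is concave in $\pi$.

## 5. Example: Households with Two Compliers and One Never-Taker

Let $B\ge3$, and consider the following types with $n=3$ and $k=2$.

| Type | $(a_1,b_1)$ | $(a_0,b_0)$ | $s_0$ | Compliers helped | Never-takers helped |
|---|---|---|---|---|---|
| I | (0, 1) | (0, 1) | 1 | 0 | 0 |
| II | (2, 0) | (0, 0) | 0 | 2 | 0 |
| III | (2, 0) | (1, 0) | 1 | 1 | 0 |
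| IV | (0, 1) | (0, 0) | 0 | 0 | 1 |

Let $\pi_\varepsilon$ put mass $(1-\varepsilon)/2$ on each of I and II, and mass $\varepsilon$ on III. Then $\mathrm{TE}=\tau=1/2$, so the upper bound of Kang and Keele is sharp. We seek an upper limit for TE, so $\theta=-\mathrm{TE}$. The analyst does not know which types are present, and limits must be valid over all of $\mathcal T$.

**Theorem 4.** *(a) If $p=1/2$ and $0<\varepsilon<1$, then $\mu(\pi_\varepsilon)$ is regular and*
$$
\sigma_*^2=\frac{\varepsilon(1-\varepsilon)}4,\qquad \bar\sigma^2=\frac{1-\varepsilon^2}4 .
$$
*Moreover, for $p=1/2$ and every $\eta>0$, we have $\sigma_*<\eta\bar\sigma$ on a nonempty relatively open set of regular laws in $\mathcal M$.*

*(b) If $\varepsilon=0$, then $r_J$ is $J^{-1/2}$ for $p<1/2$, $J^{-3/4}$ for $p=1/2$, and $J^{-1}$ for $p>1/2$. The last rate cannot be improved if $\alpha<q$.*

*(c) Let $\varepsilon=0$, $p\in(0,1)$ and $\alpha\le1/4$. There is $\eta>0$ such that every $\ell_J$ that is valid for the bound satisfies*
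$$
\liminf_{J\to\infty}P_{\pi_0}\{\theta(\mathcal F)-\ell_J\ge\eta J^{-1/2}\}>0 .
$$

At $\varepsilon=0.1$, part (a) gives $\sigma_*=0.15$ and $\bar\sigma\approx0.50$. Covering the bound then takes eleven times as many clusters as covering the effect with the same margin. In this example $\bar\sigma^2$ equals Neyman's variance, so a sharp variance bound for the Wald estimator recovers none of the gain.

Under $P_{\pi_0}$, the total effect, its sharp upper bound and $\tau$ are the same number. Any upper limit for $\tau$ also covers the sharp bound. By (b) and (c), in a balanced trial this number can be approached at rate $J^{-3/4}$ by a valid 95% limit for TE, but only at rate $J^{-1/2}$ by a valid 95% limit for $\tau$.

Exchanging the roles of compliers and never-takers gives the same conclusions for the spillover effect and its upper bound $\tau N^{\rm CO}/N^{\rm NT}$.

## 6. Conclusion

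We determined how far one-sided randomization inference for total and spillover effects can be improved in CRTs with one-sided noncompliance, binary outcomes, non-negative effects and bounded cluster sizes. At regular observable laws, the optimal standard error is the worst one among populations that attain the bound. At some irregular laws the margin is of smaller order than $J^{-1/2}$. Estimating the bounds and then attaching confidence limits to them can therefore lose an arbitrarily large factor.

The proofs of Theorems 1–3 use only that there are finitely many types, that both records contain the cluster size, and that $h$ is a function of the treated record. They continue to hold if (A6) is dropped or the outcome takes finitely many values. We have not treated growing cluster sizes, continuous covariates, two-sided intervals, or the optimal constants at irregular laws.

## Appendix A. Proofs of Key Theorems

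We use two classical results.

*Strict complementarity* (Goldman and Tucker, 1956). If $\min\{c^\top x:Ax=b,\ x\ge0\}$ has a solution, then some dual solution $y$ satisfies $A^\top y\le c$ with equality in exactly those coordinates that are positive in some optimal $x$. In our setting, this gives a pair $g$ with
$$
g_1+g_0\le c\ \text{ on }\mathcal T,\qquad\text{equality exactly on }S,\qquad\langle g,\mu\rangle=0. \tag{3}
$$

*The finite-population central limit theorem* (Hájek, 1960). If $x_1,\dots,x_J$ are uniformly bounded and their empirical variance tends to $v\ge0$, then under (A1), $J^{-1/2}\sum_j(Z_j-p_J)x_j\Rightarrow N(0,pqv)$.

Put $\xi_j=(Z_j-p_J)/(p_Jq_J)$, so that $\sum_j\xi_j=0$, and let $\omega_j$ be the type of cluster $j$. Direct calculation gives
$$
\langle f,\hat\mu-\mu_{\mathcal F}\rangle=\frac1J\sum_j\xi_j\,(q_Jf_1-p_Jf_0)(\omega_j), \tag{4}
$$
from which (2) follows.

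When members are numbered at random, the observed data of a cluster are a uniformly random arrangement of the values specified by its record. The distribution of the full data is then determined by that of the assignments and observed records. Finally, $C$ denotes a constant that does not depend on $J$.

**Lemma 1.** *If $\mu$ is regular and $\pi_{\mathcal F_J}\to\pi\in\Pi(\mu)$, then*
$$
\sqrt J\{\hat L-L(\mathcal F_J)\}=E_J+o_P(1),\qquad E_J:=J^{-1/2}\sum_j\xi_jW(\omega_j)\Rightarrow N(0,\sigma^2(\pi)).
$$

*Proof.* Write $\mathcal F=\mathcal F_J$. By (2), each coordinate of $\hat\mu-\mu_{\mathcal F}$ is $O_P(J^{-1/2})$. It is $o_P(J^{-1/2})$ if the record has mass zero under $\mu$. In the treated arm,
$$
\tilde\mu_1-\mu_{\mathcal F,1}=(\hat\mu_1-\mu_{\mathcal F,1})-\sum_n(\hat\mu_1-\mu_{\mathcal F,1})(\text{size }n)\ \hat\mu_1(\cdot\mid n),
$$
and the same identity holds in the control arm. Hence, for every pair $f$,
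$$
\langle f,\tilde\mu-\mu_{\mathcal F}\rangle=\langle f^\circ,\hat\mu-\mu_{\mathcal F}\rangle+o_P(J^{-1/2}). \tag{5}
$$

Let $\Lambda_\mu\subseteq\Lambda$ be the set of maximizers at $\mu$. With probability tending to one, the maxima at $\tilde\mu$ and at $\mu_{\mathcal F}$ are both attained in $\Lambda_\mu$. By complementary slackness, each $f\in\Lambda_\mu$ has $f_1+f_0=e$ on $S$. By regularity, all these pairs share the same $f^\circ$. So the numerator $\hat G$ of $\hat L$ satisfies
$$
\hat G-G(\mu_{\mathcal F})=\langle f^\circ,\hat\mu-\mu_{\mathcal F}\rangle+o_P(J^{-1/2}).
$$
Now
$$
\hat L-L(\mathcal F)=\frac{\hat G-G(\mu_{\mathcal F})-L(\mathcal F)\{\tilde\mu_1(h)-\mu_{\mathcal F,1}(h)\}}{\tilde\mu_1(h)} .
$$
Since $L(\mathcal F)\to\theta_0$ and $\tilde\mu_1(h)\to\bar h$ in probability, (5) shows that this equals $\langle g^\circ,\hat\mu-\mu_{\mathcal F}\rangle+o_P(J^{-1/2})$, where $g=(f_1-\theta_0h,\ f_0)/\bar h$. Apply (4) and the central limit theorem. ∎

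**Proof of Proposition 1.** Fix a small rational $\varepsilon>0$, and take $J$ along suitable multiples. Use three kinds of clusters of size four.

- In half of the clusters, $k=2$ and treating the cluster changes all four outcomes from 0 to 1.
- In a fraction $1/2-\varepsilon$, $k=1$. The complier and one never-taker change from 0 to 1, and the others stay at 0.
- The remaining fraction $\varepsilon$ are like the second kind, except that one further never-taker always has outcome 1.

Let $X_j$ indicate the third kind. We have $\mathrm{TE}=1$, $\mathrm{PE}=3/5$ and $\tau=2$, and $\sum_i(Y_{ji}-2D_{ji})=X_j$ in both arms. At the true values $\hat\tau_0\to2$, so $J$ times the variance estimator tends to $4\varepsilon(1-\varepsilon)$ in probability.

Let $\bar k$ be the mean of $k$ in the treated arm. Then $\hat\tau_0\bar k=\bar k+\frac35(4-\bar k)$, so the difference in adjusted means is
$$
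\tfrac85\left(\bar k-\tfrac32\right)+\bar X_{\rm treated}-\bar X_{\rm control}.
$$
By (4), $\sqrt J$ times this is asymptotically centered normal with variance
$$
\operatorname{Var}\left(\tfrac85k+2X\right)=\tfrac{16}{25}(1-5\varepsilon)+4\varepsilon(1-\varepsilon).
$$
The test statistic is therefore asymptotically normal with variance $1+4(1-5\varepsilon)/\{25\varepsilon(1-\varepsilon)\}$, which diverges as $\varepsilon\downarrow0$. At $\varepsilon=0.01$, a nominal 95% set has limiting coverage of about 37%. ∎

**Proof of Proposition 2.** First consider the graph formed from all of $\mathcal T$. Every treated record of size $n$ with $k\ge1$ is joined to $(n,0)$. The treated record $(n,n,n,0)$ is joined to every $(n,s_0)$. A treated record with $k=0$ is joined to $(n,b_1)$. The components of this graph are thus the size classes.

Outside finitely many lower-dimensional polytopes, $\mu$ lies in the relative interior of $\mathcal M$ and $G$ is affine near $\mu$. At such a $\mu$ all records have positive mass. By strict complementarity, choose $f$ with $f_1+f_0\le e$ and equality exactly on $S$.

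Take a component of the graph formed from $S$. Let $\chi$ be the pair equal to $1$ on its treated records, $-1$ on its control records, and $0$ elsewhere. Then $\chi_1+\chi_0=0$ on $S$, so $f+t\chi$ is dual optimal for all small $|t|$. Each function $\langle f+t\chi,\cdot\rangle$ lies below $G$ and touches it at $\mu$, and so equals $G$ near $\mu$. Hence $\langle\chi,\cdot\rangle=0$ on $\mathcal M$, which means that $\chi_1+\chi_0=0$ on all of $\mathcal T$. The component is therefore a whole size class. ∎

**Proof of Theorem 1.** If the constant is zero, the claim follows from validity and $\alpha<1/2$. Otherwise choose a law $\pi$ as follows. For the effect, take $\pi\in\Pi_*(\mu)$ with support $S$. For the bound, take $\pi\in\Pi(\mu)$ with support containing $S$. Because $\sigma^2$ is linear in $\pi$, we can make $\sigma=\sigma(\pi)>0$ arbitrarily close to $\sigma_*$ or $\bar\sigma$, respectively. It suffices to prove the lower bound $z_{1-\alpha}\sigma$.

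The plan is to construct a prior under which the estimation error is asymptotically independent of any statistic. The change of measure adapts the reasoning behind the convolution theorem of Hájek (1970).

*Step 1: the prior.* The signed measure $W\pi$ has mass zero on each size class. On a connected bipartite graph, any vertex weights with equal totals on the two sides are the margins of some signed edge weights. These can be found, linearly in the vertex weights, by removing the leaves of a spanning tree one at a time. By regularity, there is therefore a signed measure $\nu$ on $S$, bounded in $J$, such that

- the treated margin of $\nu$ is that of $W\pi/p_J$;
- the control margin of $\nu$ is that of $-W\pi/q_J$.

Put $\pi_u=\pi+u\nu/\sqrt J$. For large $J$ and $|u|\le2J^{1/4}$, this is a probability law with the same support as $\pi$. Under $\bar P$, draw $u$ uniformly from $[-J^{1/4},J^{1/4}]$, and then draw the population and data from $P_{\pi_u}$.

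Under $\bar P$ we have $\pi_{\mathcal F}\to\pi$ in probability, so Lemma 1 applies after conditioning on $\mathcal F$. In the case of the effect, all types lie in $S$. Then $\pi_{\mathcal F}(e)=\langle f,\mu_{\mathcal F}\rangle\le G(\mu_{\mathcal F})$ for $f\in\Lambda_\mu$, and so $\theta(\mathcal F)=L(\mathcal F)$. In both cases, validity gives
$$
\liminf_J\bar P\{\ell_J\le L(\mathcal F)\}\ge1-\alpha. \tag{6}
$$

*Step 2: an exact change of measure.* Fix $t\in\mathbb R$. Given $u$ and $\mathbf Z$, draw the types independently, using the law $\pi_u+tW\pi/(p_J\sqrt J)$ for treated clusters and $\pi_u-tW\pi/(q_J\sqrt J)$ for control clusters. By the choice of $\nu$, the observed data have exactly the same distribution as under $P_{\pi_{u+t}}$. The likelihood ratio of this scheme with respect to $P_{\pi_u}$ is
$$
R_t=\prod_j\left\{1+tJ^{-1/2}\xi_jW_u(\omega_j)\right\},\qquad W_u=W\pi/\pi_u .
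$$
Averaging over $u$ shows that every bounded statistic $\varphi$ satisfies
$$
\left|\bar E(\varphi R_t)-\bar E\varphi\right|\le |t|\,J^{-1/4}\sup|\varphi| . \tag{7}
$$

On the support of $\pi$, $W_u-W=O(J^{-1/4})$ uniformly. Since $\sum_j\xi_j=0$, the sum $J^{-1/2}\sum_j\xi_j(W_u-W)(\omega_j)$ has mean zero and vanishing variance given $u$ and $\mathbf Z$. Also $J^{-1}\sum_j\xi_j^2W_u(\omega_j)^2\to\sigma^2$ in probability. Expanding the logarithm gives
$$
\log R_t=tE_J-t^2\sigma^2/2+o_P(1).
$$
Both $R_t$ and its weak limit are nonnegative with mean one, so $R_t$ is uniformly integrable.

*Step 3: independence.* Let $\Delta_J=\sqrt J(\hat L-\ell_J)$, which is a statistic. Every subsequence has a further subsequence along which $(\Delta_J,E_J)\Rightarrow(\Delta,E_\infty)$ in $[-\infty,\infty]\times\mathbb R$. By (7), for every continuous $\varphi\ge0$ on $[-\infty,\infty]$ and every $t$,
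$$
E\{\varphi(\Delta)e^{tE_\infty}\}=e^{t^2\sigma^2/2}\,E\varphi(\Delta).
$$
By uniqueness of Laplace transforms, $E_\infty\sim N(0,\sigma^2)$ is independent of $\Delta$.

*Step 4: conclusion.* By Lemma 1, $\sqrt J\{L(\mathcal F)-\ell_J\}\Rightarrow\Delta-E_\infty$, whose law has no finite atoms. So (6) gives $E\Phi(\Delta/\sigma)\ge1-\alpha$.

For $x\ge0$, the map $y\mapsto\Phi(\Phi^{-1}(y)-x/\sigma)$ is increasing and convex on $[0,1]$. Indeed, its derivative is $\exp\{x\Phi^{-1}(y)/\sigma-x^2/(2\sigma^2)\}$. Jensen's inequality yields
$$
P(\Delta-E_\infty>x)=E\Phi\{(\Delta-x)/\sigma\}\ge\Phi(z_{1-\alpha}-x/\sigma).
$$
This exceeds $1/2$ when $0\le x<z_{1-\alpha}\sigma$. The subsequence was arbitrary and $\bar P(|\mu_{\mathcal F}-\mu|\le\delta)\to1$. Hence, for all large $J$, some population with $|\mu_{\mathcal F}-\mu|\le\delta$ has $P_{\mathcal F}[\sqrt J\{L(\mathcal F)-\ell_J\}>x]>1/2$. Its scaled median is at least $x$. ∎

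**Proof of Theorem 2.** For any law $\rho$ with $\rho(h)>0$, we have $\theta(\rho)-\theta_0=\rho(c)\,\bar h/\rho(h)$. Consequently,
$$
\theta(\rho)=\theta_0+\rho(c)+O(J^{-1})\quad\text{if $\rho(c)$ and $\rho(h)-\bar h$ are }O(J^{-1/2}). \tag{8}
$$

*Suppose $\mu$ is not imputable.* Choose $\pi'\in\Pi_*(\mu)$ with support $S$. The data have the same distribution under $P_\pi$ and $P_{\pi'}$. Couple the two models so that they share the data and their populations $\mathcal F$ and $\mathcal F'$ are conditionally independent given the data.

Given $\mathbf Z$, the differences $c(\omega_j)-c(\omega_j')$ are independent, bounded and identically distributed within each arm. Their mean is $\pi(c)-\pi'(c)=0$. In at least one arm $c$ is not a function of the record on $S$, so the differences have positive variance there. By (8), $\sqrt J\{\theta(\mathcal F)-\theta(\mathcal F')\}$ has a nondegenerate centered normal limit. Validity applied to $\mathcal F'$ gives
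$$
P\{\theta(\mathcal F)-\ell_J\ge\eta J^{-1/2}\}\ge P\{\theta(\mathcal F)-\theta(\mathcal F')\ge\eta J^{-1/2}\}-\alpha-o(1),
$$
and the claim follows.

*Suppose $\mu$ is imputable.* Extend $c_1$ and $c_0$ by zero to records of mass zero, and define the statistic
$$
M_J=\frac1J\sum_j\{Z_jc_1(\omega_j)+(1-Z_j)c_0(\omega_j)\}.
$$
Under $P_\pi$, all types lie in $S$ and $M_J=\pi_{\mathcal F}(c)$. Hence
$$
\theta(\mathcal F)=\theta_0+M_J+O_P(J^{-1}). \tag{9}
$$

In case 1, pick $\omega^*\in\mathcal T_\mu$ with $\Gamma(\omega^*)<0$. In case 2, pick $\omega^*\in\mathcal T_\mu$ with $\Gamma(\omega^*)=0$ and $c_1(\omega^*)\ne c_0(\omega^*)$. Either way, $\omega^*\notin S$. For $0<\kappa\le1$, let $\pi_J$ put weight $\kappa J^{-1/2}$ on $\omega^*$ and the remaining weight on $\pi$.

Both records of $\omega^*$ have positive mass under $\mu$. The chi-squared divergence of the new record law from the old is therefore at most $C\kappa^2/J$ per cluster. It follows that the distributions of the data under $P_{\pi_J}$ and $P_\pi$ are within $C\kappa$ in total variation, with $C$ independent of $\kappa$.

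Under $P_{\pi_J}$, let $N_1$ and $N_0$ count the clusters of type $\omega^*$ in the two arms. They are independent binomial variables with means $p_J\kappa\sqrt J$ and $q_J\kappa\sqrt J$, and
$$
\pi_{\mathcal F}(c)-M_J=\frac{N_1\,(c-c_1)(\omega^*)+N_0\,(c-c_0)(\omega^*)}J .
$$
In case 1, this divided by $r_J$ tends in probability to $\kappa\Gamma(\omega^*)<0$. In case 2, its mean is $O(J^{-3/2})$ because $p_J-p=O(J^{-1})$. After division by $r_J=J^{-3/4}$, it converges to a centered normal law with variance $\kappa pq\,(c_1-c_0)^2(\omega^*)>0$.

In either case, (8) and validity give
$$
\lim_{\eta\downarrow0}\liminf_JP_{\pi_J}\{\ell_J\le\theta_0+M_J-2\eta r_J\}\ge\tfrac12-\alpha .
$$
This event depends only on the data and any auxiliary randomness. Passing to $P_\pi$ therefore costs at most $C\kappa$. Use (9) and let $\kappa\downarrow0$. ∎

**Proof of Theorem 3.** (a) Let $X=\hat\mu-\mu_{\mathcal F}$, with covariance matrix $\Sigma$. Almost surely $X$ lies in the range of $\Sigma$. For the true candidate, (C1) is then equivalent to $X^\top\Sigma^+X\le K/\gamma$, where $\Sigma^+$ is the pseudoinverse. This quadratic form has mean $\operatorname{rank}\Sigma\le K$, so (C1) fails with probability at most $\gamma$. Condition (C2) fails with probability at most $\alpha-\gamma$. Thus $\pi_{\mathcal F}$ is accepted with probability at least $1-\alpha$.

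(b) Let $z>0$ denote $z_{1-\alpha+\gamma}$ if $\gamma$ is fixed, and $z_{1-\alpha}$ if $\gamma=\alpha J^{-1/2}$. We claim that, for any candidates $\pi_J$ with $\mu(\pi_J)\to\mu$,
$$
\liminf_J\sqrt J\{\theta(\pi_J)-Q_J(\pi_J)\}\ge-z\sigma_* . \tag{10}
$$
It suffices to check this along subsequences on which $\pi_J\to\pi\in\Pi(\mu)$. By Lemma 1,
$$
\sqrt J\{Q_J(\pi_J)-L(\mu(\pi_J))\}\to z\sigma(\pi),
$$
also when $\sigma(\pi)=0$. If $\pi\notin\Pi_*(\mu)$, then $\sqrt J\{\theta(\pi_J)-L(\mu(\pi_J))\}\to\infty$. If $\pi\in\Pi_*(\mu)$, this quantity is nonnegative and $\sigma(\pi)\le\sigma_*$. This proves (10).

By (C1), every accepted candidate has $|\mu(\pi)-\hat\mu|\le C(\gamma J)^{-1/2}\to0$. There is thus a deterministic $\delta_J\to0$ such that, with probability tending to one, all accepted candidates have $|\mu(\pi)-\mu|\le\delta_J$. Apply (10) to the candidates that minimize $\theta-Q_J$ in these neighborhoods. Together with (C2), this gives
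$$
\hat\ell\ge\hat L-\{z\sigma_*+o(1)\}/\sqrt J
$$
with probability tending to one. By Lemma 1, every subsequential limit of $\sqrt J\{L(\mathcal F_J)-\hat L\}$ is a centered normal law, possibly degenerate. The bound on the median follows. For $\hat\ell^{\rm bd}$, replace $\theta(\pi_J)$ by $L(\mu(\pi_J))$ in (10) and use $\sigma(\pi)\le\bar\sigma$.

(c) Under $P_\pi$, all types lie in $S$, and $\hat\mu-\mu$ and $\theta(\mathcal F)-\theta_0$ are $O_P(J^{-1/2})$. We need only consider accepted laws $\rho$ with $\theta(\rho)\le\theta(\mathcal F)$. All the following estimates are uniform over them.

By (C1), $\mu(\rho)-\mu=O_P(J^{-1/2})$. Since $L$ is Lipschitz near $\mu$,
$$
\theta(\rho)\ge L(\mu(\rho))=\theta_0+O_P(J^{-1/2}).
$$
This settles case 1. It also shows that $\rho(c)=O_P(J^{-1/2})$, so (8) gives
$$
\theta(\mathcal F)-\theta(\rho)=\pi_{\mathcal F}(c)-\rho(c)+O_P(J^{-1}).
$$

Now consider cases 2 and 3. A record of mass zero under $\mu$ is never observed. If $\rho$ gives it mass $x$, then (C1) applied to its indicator yields $x^2\le Cx/J$. Hence
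$$
\rho(\mathcal T\setminus\mathcal T_\mu)\le C/J. \tag{11}
$$
Next apply (C1) to $f=(p_Jc_1,q_Jc_0)$. For this pair,
$$
\langle f,\hat\mu\rangle=M_J=\pi_{\mathcal F}(c),\qquad q_Jf_1-p_Jf_0=p_Jq_J(c_1-c_0).
$$
Writing $\zeta=\rho\{c_1\ne c_0\}$, we obtain
$$
\pi_{\mathcal F}(c)-\rho(c)\le C\sqrt{\zeta/J}-\rho(\Gamma)+C/J. \tag{12}
$$

In case 3, there is $\gamma_0>0$ such that $\Gamma\ge\gamma_0I(c_1\ne c_0)$ on $\mathcal T_\mu$. By (11), $\rho(\Gamma)\ge\gamma_0\zeta-C/J$. Since $C\sqrt{\zeta/J}-\gamma_0\zeta\le C^2/(4\gamma_0J)$, the right side of (12) is at most a constant times $J^{-1}$.

In case 2, (11) gives $\rho(\Gamma)\ge-C/J$. With $g$ as in (3),
$$
\zeta\le\rho(\mathcal T\setminus S)\le C\rho(c-g_1-g_0)=C\{\rho(c)-\langle g,\mu(\rho)-\mu\rangle\}=O_P(J^{-1/2}).
$$
The right side of (12) is then at most $O_P(J^{-3/4})$. ∎

**Proof of Theorem 4.** Types I–IV are the only types with the records in the table. The laws with the same observable law as $\pi_\varepsilon$ give them the masses
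$$
\left(\tfrac{1-\varepsilon}2-t,\ \ \tfrac{1-\varepsilon}2-t,\ \ \varepsilon+t,\ \ t\right),\qquad0\le t\le\tfrac{1-\varepsilon}2 .
$$
Such a law has $\mathrm{TE}=(1-t)/2$, so the upper bound is attained only at $t=0$.

(a) For $0<\varepsilon<1$, the set $S=\{\mathrm{I},\mathrm{II},\mathrm{III}\}$ connects all four records, so $\mu=\mu(\pi_\varepsilon)$ is regular. On types I–IV, $s_1+s_0$ takes the values $2,2,3,1$. By (1),
$$
\sigma^2=\tfrac14\operatorname{Var}(s_1+s_0)=\tfrac14\{\varepsilon(1-\varepsilon)+2t\}.
$$
The two ends of the range of $t$ give $\sigma_*^2$ and $\bar\sigma^2$. Their ratio is $\varepsilon/(1+\varepsilon)$, and we fix $\varepsilon$ so that it is below $\eta^2$.

Consider regular laws $\mu'=(1-\delta)\mu+\delta\mu(\rho)$, where $\rho$ is any law on $\mathcal T$, and let $\delta\to0$. Three facts hold uniformly in $\rho$.

- Eventually $\Lambda_{\mu'}\subseteq\Lambda_\mu$. The function $W$ for $\mu'$ is therefore bounded and converges on types I–IV to that for $\mu$.
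- Limit points of laws in $\Pi_*(\mu')$ lie in $\Pi_*(\mu)$, because $L$ is continuous.
- For every $\pi\in\Pi(\mu)$, the law $(1-\delta)\pi+\delta\rho$ lies in $\Pi(\mu')$.

Thus $\limsup\sigma_*(\mu')\le\sigma_*(\mu)$ and $\liminf\bar\sigma(\mu')\ge\bar\sigma(\mu)$. For a small fixed $\delta$, every regular law in $(1-\delta)\mu+\delta\mathcal M$ has $\sigma_*<\eta\bar\sigma$. By Proposition 2, these laws contain a nonempty relatively open set.

(b) For $\varepsilon=0$ we have $S=\{\mathrm I,\mathrm{II}\}$, and the observable law is imputable. On types I–IV,
$$
2c=(1,-1,0,1),\qquad2c_1=(1,-1,-1,1),\qquad2c_0=(1,-1,1,-1).
$$
Hence $\Gamma=(0,\,0,\,p-\tfrac12,\,q)$, which gives the three values of $r_J$.

For the remaining claims, define the statistics
$$
X_1=\frac1J\sum_{j:Z_j=1}\left\{I(a_{1,j}=2)-\tfrac12\right\},\qquad X_0=\frac1J\sum_{j:Z_j=0}\left\{I(s_{0,j}=0)-\tfrac12\right\},
$$
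and $T=\tfrac12+X_1+X_0$. Under $P_{\pi_0}$, $T$ is the fraction of clusters of type II, so $\mathrm{TE}=T$.

Modify $P_{\pi_0}$ by changing one uniformly chosen cluster to type III. The likelihood ratio of the data is twice the fraction of clusters whose observed record agrees with type III. It tends to one in $L^1$. In the modified model, $\mathrm{TE}=T+1/(2J)$ whenever the chosen cluster is a control, which has probability $q_J$. So any limit that is valid for the effect satisfies
$$
P_{\pi_0}\{-\ell_J\ge T+1/(2J)\}\ge q-\alpha-o(1).
$$
This proves the last claim of (b).

(c) In a population of types I–IV, let $\lambda_1$ be the fraction with $a_1=2$ and $\lambda_0$ the fraction with $s_0=0$. The total effect is half the sum of $\lambda_1$ and the fraction of type II. Its sharp upper bound is therefore
$$
U=\{\lambda_1+\min(\lambda_1,\lambda_0)\}/2 .
$$
Let $\pi'$ put mass $1/2$ on each of III and IV. It has the same observable law as $\pi_0$. Under $P_{\pi'}$, we have $\lambda_1=1-\lambda_0=\tfrac12+X_1-X_0$, and so
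$$
U-T=\min(-2X_0,\ -X_1-X_0).
$$
The vector $\sqrt J(X_1,X_0)$ converges to two independent nondegenerate centered normal variables. In the limit, the two terms of the minimum are positively correlated, so both are positive with probability greater than $1/4$. Hence, for some $\eta>0$,
$$
\liminf_JP_{\pi'}(U\ge T+\eta J^{-1/2})>1/4\ge\alpha .
$$
Validity for the bound now gives $\liminf_JP_{\pi'}(-\ell_J\ge T+\eta J^{-1/2})>0$. This event has the same probability under $P_{\pi_0}$, where $T=-\theta(\mathcal F)$. ∎
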